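\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,parskip,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Which potential mean field games are congestion games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite game has a potential exactly when it is isomorphic to a congestion game, and Graber has suggested that the same may be true of mean field games.
We settle this question for continuous couplings on a compact state space that are Lipschitz in the measure for the total variation norm.
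Three properties turn out to be equivalent: up to a cost common to all players, the coupling is a uniformly convergent sum of congestion costs in the sense of Rosenthal; its $N$-player games have an exact potential for every $N$; it has a potential whose third derivative vanishes along every triangle of states.
For every other potential coupling, the distance from the $N$-player game to the potential games is of exact order $1/N$.
On a torus or a ball of dimension at least two, congestion couplings are also the only running couplings whose deterministic $N$-player games have pure equilibria for every $N$, every starting point and every time-dependent external cost.
If players may use fractions of resources, then every potential coupling is a uniformly convergent sum of congestion costs, but some smooth ones have no representation of finite total cost.
\end{abstract}

\maketitle

\section{Introduction}

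Mean field games model the strategic behavior of a continuum of agents.
They go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}; see \cite{CD} for a general account.
Among them, potential games have a special place, because their equilibria can be found by minimization and can be learned by the players \cite{CH}.
In this article we ask what these games are made of.
For finite games the answer is a classical theorem of Monderer and Shapley \cite{MS}: every potential game is isomorphic to a congestion game.
In his survey of potential mean field games, Graber puts forward the tentative conjecture that this remains true in the mean field setting, for a suitable definition of congestion game \cite[Section 1.2]{Graber}.

Let us recall the setting.
Each agent chooses a curve $\gamma$ in a state space $\Omega$, and the population is described by a probability measure $\eta$ on curves.
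Writing $m^\eta(t)$ for the distribution of positions at time $t$, the cost of $\gamma$ is
\begin{equation} \label{J}
J(\eta,\gamma) = \int_0^T \Big(L\big(t,\gamma(t),\dot\gamma(t)\big) + f\big(m^\eta(t),\gamma(t)\big)\Big)\dd t + g\big(m^\eta(T),\gamma(T)\big).
\end{equation}
A Nash equilibrium is a measure $\eta$ concentrated on curves that minimize $J(\eta,\cdot)$ given their starting point.
The agents interact only through the \emph{couplings} $f$ and $g$, and the game is potential when these are the linear derivatives of two functions $F$ and $G$ of the measure.

We will see that the literal form of the conjecture is false, and that it fails because of a single identity of third order.
We will also see that the theorem of Monderer and Shapley has an exact mean field counterpart.
Congestion games are characterized by having a potential \emph{for every finite number of players}, which is a stronger requirement than having one in the limit.
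The rest of this introduction explains these statements and places them in the literature.

\subsection{Congestion games}

In a congestion game, as defined by Rosenthal \cite{Ros}, each strategy is a set of resources, and each resource charges its users a cost that depends on how many they are.
Let $A_e$ be the set of strategies that use the resource $e$.
If a continuum of players is distributed according to $m$, then the cost of the strategy $x$ is
\begin{equation} \label{rosenthal}
f(m,x) = \sum_e \one_{A_e}(x)\, c_e\big(m(A_e)\big).
\end{equation}
As in \cite{MS}, we do not ask the functions $c_e$ to be positive or increasing.
It has long been known \cite{BMW,San01} that such a game has the potential $F(m) = \sum_e C_e(m(A_e))$, where $C_e' = c_e$.

Denote by $\partial_{xx'}$ the derivative in the direction $\delta_x - \delta_{x'}$, which measures the effect of a few players switching from $x'$ to $x$.
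The following observation is our starting point.

\begin{proposition} \label{pr:simple}
Consider a congestion game with finitely many strategies, finitely many resources, and smooth costs.
Then its potential satisfies
\begin{equation} \label{triangle}
\partial_{xx'}\,\partial_{x'x''}\,\partial_{x''x} F = 0
\end{equation}
for any three strategies $x,x',x''$.
\end{proposition}

\begin{proof}
Fix a resource $e$.
Among the three strategies there are two that both use $e$ or both avoid it.
Switching between those two does not change $m(A_e)$, so one of the three derivatives annihilates $C_e(m(A_e))$.
\end{proof}

We call \eqref{triangle} the \emph{triangle identity}.
It fails for very simple potentials, such as the exponential of the mean position on an interval.
Our main result, Theorem \ref{thm:main}, shows that there is no other obstruction.
On a compact state space, a continuous potential coupling satisfying \eqref{triangle} has the form \eqref{rosenthal}, up to a cost that is the same for all players.
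The sum is finite when the state space is finite, and is a uniformly convergent series in general.

Two older ideas lie behind this converse.
Sums of functions of linear forms, known as ridge functions, are governed by the polynomials that vanish on those forms; see Diaconis and Shahshahani \cite{DS} and Lin and Pinkus \cite{LP}.
Moreover, by a theorem of Kleitman and Lov\'asz \cite{Lovasz} (see also \cite{DeLoera}), the symbols of the operators in \eqref{triangle} generate the ideal of the points having at most two distinct coordinates.
We will give a direct proof, which also yields costs that are continuous up to the loads $0$ and $1$.

\subsection{Games with $N$ players}

A coupling $f$ defines a game for each number $N$ of players, in which player $i$ pays $f(m^N_{\mathbf x},x_i)$ and $m^N_{\mathbf x}$ is the empirical measure.
If $f$ has a potential, this game is close to a potential game, in the sense studied by Candogan, Ozdaglar, and Parrilo \cite{COP} and by Guo, Li, and Zhang \cite{GLZ}.
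Guo, Wang, and Zhang \cite{GWZ} have recently related the limit of such games to potential mean field games.
Their examples include symmetric pair interactions, whose $N$-player games have exact potentials, as well as potential mean field games whose $N$-player games do not.
One can always restore an exact potential by changing the costs, for instance by charging everyone $NF(m^N_{\mathbf x})$.
Our question concerns the game with the given cost $f$.

Theorem \ref{thm:main} answers it for continuous couplings that are Lipschitz in total variation.
Let $\alpha_N$ be the distance from the $N$-player game to the potential games, defined in \eqref{alpha} below.
Then there are exactly three possibilities:
\begin{enumerate}
\item $f$ is a congestion coupling, and $\alpha_N = 0$ for every $N$;
\item $f$ has a potential but is not a congestion coupling, and $\alpha_N$ lies between two positive multiples of $1/N$ for all large $N$;
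\item $f$ has no potential, and $\alpha_N$ stays away from zero for all large $N$.
\end{enumerate}
The relation between potentials and $\alpha_N \to 0$ is in the spirit of \cite{San01,GWZ}.
What is new is the identification of the first class and the gap that separates it from the second.

The gap has consequences for the differential game.
Rosenthal introduced his games because they have equilibria in pure strategies, and we show that they are the only ones for which this can be guaranteed.
Let $\Omega$ be a torus or a ball of dimension $d \geq 2$, and suppose the running coupling is not a congestion coupling.
Then for every large $N$ there are starting points and a smooth Lagrangian $\frac12|v|^2 + V(t,x)$, depending on $N$, for which no pure equilibrium exists (Theorem \ref{thm:pure}).
Results of this kind are known for finite weighted congestion games, by work of Harks, Klimm, and M\"ohring \cite{HKM,HK}, and for cost sharing games, by work of Gopalakrishnan, Marden, and Wierman \cite{GMW}.
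Those papers start from a set of resources and determine the admissible costs.
Here no resources are given, and the point is to prove that they exist.

\subsection{Weighted congestion games}

A broader reading of the conjecture lets the strategy $x$ use a fraction $\xi_e(x) \in [0,1]$ of the resource $e$ and pay in proportion.
This includes the mollified coupling $\xi * c(\xi * m)$, which is one of the models proposed in \cite{Graber}.
(If contributions to congestion are unequal but payments are not weighted accordingly, the potential is lost; see \cite{DPS}.)
With this reading the conjecture holds for all continuous potential couplings on a compact space, provided we allow series that converge uniformly but perhaps not absolutely.
It fails, even for a smooth coupling, if we require the total cost of the resources to be finite.

The article is organized as follows.
Section \ref{sec:main} contains the main theorem, its proof, and some examples.
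In Section \ref{sec:differential} we return to the differential game \eqref{J}, first to decide when it is isomorphic to a congestion game and then to study pure equilibria.
Section \ref{sec:weighted} treats weighted congestion games.

\section{Congestion games are the games with a potential for every $N$} \label{sec:main}

\subsection{Preliminaries} \label{sec:prelim}

Throughout this section $\Omega$ is a compact metric space, possibly finite.
The set $\PP(\Omega)$ of Borel probability measures is compact for the weak topology, which is metrized by the Wasserstein distance $W_1$.
We write $\|\cdot\|$ for the total variation norm, so that $\|\delta_x - \delta_{x'}\| = 2$ when $x \neq x'$.

A \emph{coupling} is a continuous function $f:\PP(\Omega) \times \Omega \to \R$.
We say that $F:\PP(\Omega) \to \R$ is a \emph{potential} of $f$ if
\begin{equation} \label{potential}
F(m') - F(m) = \int_0^1 \int_\Omega f\big(m + s(m'-m),x\big)\dd(m'-m)(x)\dd s \qquad \forall m,m' \in \PP(\Omega).
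\end{equation}
Adding to $f$ a function of $m$ alone affects neither \eqref{potential} nor the mean field equilibria.

We will often restrict $f$ to a finite set $S = \{z_0,\ldots,z_n\} \subset \Omega$.
We then use the coordinates
\[
\Sigma_n = \Big\{y \in \R^n : y_i \geq 0,\ \sum_{i=1}^n y_i \leq 1\Big\}, \qquad
m_y = \delta_{z_0} + \sum_{i=1}^n y_i(\delta_{z_i} - \delta_{z_0}),
\]
and we set
\begin{equation} \label{p}
p_i(y) = f(m_y,z_i) - f(m_y,z_0), \qquad i = 1,\ldots,n.
\end{equation}
If $F$ is a potential of $f$, then $F_S(y) := F(m_y)$ is $C^1$ on $\Sigma_n$ with $\partial_i F_S = p_i$.

We say that $F$ \emph{satisfies the triangle identity} if \eqref{triangle} holds in the sense of distributions in the interior of $\PP(S)$, for every finite set $S$ and all $x,x',x'' \in S$.
Since any point of $S$ can be labeled $z_0$, this is the same as asking that
\begin{equation} \label{triangle coords}
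\partial_i\partial_j(\partial_i - \partial_j)F_S = 0 \quad \text{in the interior of } \Sigma_n
\end{equation}
for every labeled finite set $S$ and all $i,j$.

The \emph{$N$-player game} associated with $f$ has costs
\[
J_i(\mathbf x) = f(m^N_{\mathbf x},x_i), \qquad m^N_{\mathbf x} = \frac1N\sum_{j=1}^N \delta_{x_j}, \qquad \mathbf x \in \Omega^N.
\]
Its distance to the potential games is
\begin{equation} \label{alpha}
\alpha_N = \inf_{P:\Omega^N \to \R}\ \sup\big|J_i(\mathbf x') - J_i(\mathbf x) - P(\mathbf x') + P(\mathbf x)\big|,
\end{equation}
where the supremum is over all $i$ and all $\mathbf x,\mathbf x'$ that differ only in the $i$th component.
A function $P$ for which the supremum is zero is an \emph{exact potential}.

\subsection{Assumptions and main result}

\begin{definition} \label{def:congestion}
A coupling $f$ is a \emph{congestion coupling} if there exist Borel sets $A_e \subset \Omega$, continuous functions $c_e:[0,1] \to \R$, and a function $\kappa:\PP(\Omega) \to \R$ such that
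\begin{equation} \label{congestion}
f(m,x) = \kappa(m) + \sum_{e=1}^\infty \one_{A_e}(x)\,c_e\big(m(A_e)\big),
\end{equation}
where the series converges uniformly on $\PP(\Omega) \times \Omega$.
\end{definition}

\begin{assumption} \label{as:lip}
There is a constant $K$ such that $|f(m,x) - f(m',x)| \leq K\|m - m'\|$ for all $m,m' \in \PP(\Omega)$ and $x \in \Omega$.
\end{assumption}

This is weaker than the usual requirement that $f$ be Lipschitz for $W_1$.

\begin{theorem} \label{thm:main}
Let $f$ be a coupling satisfying Assumption \ref{as:lip}.
The following are equivalent:
\begin{enumerate}
\item $f$ is a congestion coupling.
\item For every $N$, the $N$-player game has an exact potential.
\item $\liminf_{N \to \infty} N\alpha_N = 0$.
\item $f$ has a potential that satisfies the triangle identity.
\end{enumerate}
If these hold and $\Omega$ has $n+1$ points, then $2^n - 1$ resources suffice.

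Moreover, $f$ has a potential if and only if $\liminf_{N\to\infty} \alpha_N = 0$, and in that case $\alpha_N \leq 2K/N$ for all $N$.
\end{theorem}

Let us comment on the statement before proving it.
First, it contains the three alternatives announced in the introduction.
Second, an exact potential for infinitely many values of $N$ is enough to give one for all $N$.
Third, the theorem does not follow by applying \cite{MS} to each $N$-player game.
The resources constructed there are indexed by strategy profiles and change with $N$, whereas \eqref{congestion} provides one system of resources and costs for all population sizes.

The proof has two parts.
We expand the condition for an exact potential in powers of $1/N$; the leading term says that $f$ has a potential, and the next term is the triangle identity.
We then solve the triangle identity as a system of partial differential equations.

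\subsection{From $N$ players to the triangle identity}

We need to know Riemann sums to one order beyond the obvious one.

\begin{lemma} \label{lem:riemann}
If $\psi:\R^n \to \R$ is Lipschitz with compact support, then $h^n\sum_{y \in h\mathbb Z^n}\psi(y) = \int \psi + o(h)$ as $h \to 0$.
\end{lemma}

\begin{proof}
Let $[y]_h$ be the point of $h\mathbb Z^n$ nearest to $y$, which is defined almost everywhere, and put $r_h(y) = ([y]_h - y)/h$.
The error divided by $h$ is
\[
\int \frac{\psi(y + hr_h(y)) - \psi(y)}{h}\dd y = \int \nabla\psi(y)\cdot r_h(y)\dd y + o(1),
\]
by Rademacher's theorem and dominated convergence.
Now $r_h(y) = r_1(y/h)$, and $r_1$ is bounded and periodic with mean zero.
Hence $r_h \to 0$ weakly-$*$ in $L^\infty$, and the last integral tends to zero.
\end{proof}

\begin{lemma} \label{lem:lattice}
Let $f$ satisfy Assumption \ref{as:lip}, let $S = \{z_0,\ldots,z_n\}$, and let $\varphi$ be smooth with compact support in the interior of $\Sigma_n$.
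There is a constant $C$, independent of $N$, such that for all $i,j$, as $N \to \infty$,
\begin{equation} \label{expansion}
\left|\int (p_i\,\partial_j\varphi - p_j\,\partial_i\varphi) + \frac{1}{2N}\int(p_i\,\partial_j^2\varphi - p_j\,\partial_i^2\varphi)\right| \leq C\alpha_N + o\Big(\frac1N\Big).
\end{equation}
\end{lemma}

\begin{proof}
Set $h = 1/N$.
Fix $\alpha > \alpha_N$ and a function $P$ for which the supremum in \eqref{alpha} is at most $\alpha$.
Since the game is symmetric, we may average $P$ over permutations of the players and regard it as a function of the empirical measure.

Let $\nu$ be a sum of $N-1$ atoms of mass $h$ in $S$, and define
\[
Q(\nu) = P(\nu + h\delta_{z_0}) - f(\nu + h\delta_{z_0},z_0).
\]
By considering a deviation of the remaining player from $z_0$ to $z_i$, we get
\[
\big|f(\nu + h\delta_{z_i},z_i) - P(\nu + h\delta_{z_i}) + Q(\nu)\big| \leq \alpha.
\]
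We identify $\nu$ with the vector of its masses at $z_1,\ldots,z_n$.
If $y \in h\mathbb Z^n$ lies in the interior of $\Sigma_n$, then $m_y - h\delta_{z_0}$ is identified with $y$, and $m_y - h\delta_{z_i}$ with $y - he_i$, where $e_i$ is the $i$th basis vector.
Use the definition of $Q$ for the first measure and the inequality for the second.
The term $P(m_y)$ cancels, and we obtain
\begin{equation} \label{almost gradient}
\big|p_i(y) - Q(y) + Q(y - he_i)\big| \leq \alpha.
\end{equation}

Write $D_j\varphi(y) = (\varphi(y + he_j) - \varphi(y))/h$.
For small $h$, all the sums below involve only lattice points in a fixed compact subset of the interior of $\Sigma_n$.
Summation by parts gives
\[
\sum_{y \in h\mathbb Z^n}\big(Q(y) - Q(y - he_i)\big)D_j\varphi(y) = -h\sum_{y \in h\mathbb Z^n} Q(y)\,D_iD_j\varphi(y),
\]
which is symmetric in $i$ and $j$.
It therefore follows from \eqref{almost gradient}, on letting $\alpha \downarrow \alpha_N$, that
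\[
\Big|h^n\sum_{y \in h\mathbb Z^n}\big(p_i\,D_j\varphi - p_j\,D_i\varphi\big)(y)\Big| \leq C\alpha_N.
\]
Finally, $D_j\varphi = \partial_j\varphi + \frac h2\partial_j^2\varphi + O(h^2)$, and the functions $p_i$ are Lipschitz by Assumption \ref{as:lip}.
Lemma \ref{lem:riemann} now yields \eqref{expansion}.
\end{proof}

\subsection{From the triangle identity to resources}

We begin with a finite state space.
For $A \subset \{1,\ldots,n\}$ we write $y(A) = \sum_{i \in A}y_i$ and $\partial^A = \prod_{i \in A}\partial_i$.

\begin{proposition} \label{pr:finite}
Let $f$ be a coupling on $S = \{z_0,\ldots,z_n\}$ with a potential that satisfies \eqref{triangle coords}.
Then there are continuous functions $c_A:[0,1] \to \R$, indexed by the nonempty sets $A \subset S \setminus \{z_0\}$, such that
\begin{equation} \label{finite rep}
f(m,x) = f(m,z_0) + \sum_{A}\one_A(x)\,c_A\big(m(A)\big) \qquad \forall m \in \PP(S),\ x \in S.
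\end{equation}
\end{proposition}

\begin{proof}
We identify $z_i$ with $i$.
Let $H_A = \{w \in \R^n : w(A) = 0\}$.
This hyperplane is spanned by the vectors $e_j$ with $j \notin A$ and the vectors $e_i - e_j$ with $i,j \in A$.

\emph{Step 1: a representation by distributions.}
We claim that, in the interior of $\Sigma_n$,
\begin{equation} \label{ridge sum}
F_S(y) = \text{const} + \sum_A C_A\big(y(A)\big)
\end{equation}
for some distributions $C_A$ on $(0,1)$.
Any distribution of the form $C(y(A))$ solves \eqref{triangle coords}, by the argument of Proposition \ref{pr:simple}.
In addition, $\partial^B[C(y(A))]$ equals $C^{(|B|)}(y(A))$ if $B \subset A$, and it vanishes otherwise.

Let $1 \leq k \leq n$, and suppose that a distribution $U$ solves \eqref{triangle coords} and satisfies $\partial^BU = 0$ whenever $|B| > k$.
Take $A$ with $|A| = k$.
If $j \notin A$, then $\partial_j\partial^AU = 0$ by hypothesis.
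If $i,j \in A$ are distinct, then $\partial^A$ contains the factor $\partial_i\partial_j$, so $(\partial_i - \partial_j)\partial^AU = 0$ by \eqref{triangle coords}.
Thus all derivatives of $\partial^AU$ along $H_A$ vanish.
The domain being convex, $\partial^AU$ depends on $y(A)$ alone, and we may write it as $C_A^{(k)}(y(A))$.
Then
\[
U' = U - \sum_{|A| = k}C_A\big(y(A)\big)
\]
solves \eqref{triangle coords} and satisfies $\partial^BU' = 0$ whenever $|B| > k-1$.
We start with $U = F_S$ and $k = n$, for which the second hypothesis is empty.
After $n$ steps we are left with a constant, which proves \eqref{ridge sum}.

\emph{Step 2: each $C_A$ is $C^1$ on $(0,1)$.}
This is clear if $n = 1$, so let $n \geq 2$.
Fix $A$ and an interior point $y^0$ of $\Sigma_n$.
Let $\phi$ be a smooth probability density on $H_A$ with small support.
For $B \neq A$, the linear form $w \mapsto w(B)$ does not vanish identically on $H_A$, so it pushes $\phi$ forward to a smooth density $\phi_B$ on $\R$ with small support.
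Convolving \eqref{ridge sum} with $\phi$ along $H_A$, we find that near $y^0$
\[
\int_{H_A}F_S(y - w)\phi(w)\dd w = \text{const} + C_A\big(y(A)\big) + \sum_{B \neq A}(C_B * \phi_B)\big(y(B)\big).
\]
The left-hand side is $C^1$ and the last sum is smooth.
Hence $C_A$ is $C^1$ near $y^0(A)$, which is an arbitrary point of $(0,1)$.

\emph{Step 3: the endpoints.}
Put $c_A = C_A'$.
Differentiating \eqref{ridge sum} gives \eqref{finite rep} for measures $m$ of full support.
It remains to show that each $c_A$ has limits at $0$ and $1$, since \eqref{finite rep} then extends to all $m$ by continuity.

For a proper subset $B$ of $S$ that contains $z_0$, define $c_B(s) = -c_{S \setminus B}(1-s)$.
Now $c_B$ is defined for every nonempty proper subset $B$, and it suffices to show that all these functions have a limit at $0$.
For $m$ of full support, \eqref{finite rep} gives
\begin{equation} \label{cuts}
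f(m,x) - f(m,x') = \sum_{B':\ x \in B',\ x' \notin B'}c_{B'}\big(m(B')\big).
\end{equation}
We argue by induction on $|B|$.
Choose $x \in B$ and $x' \notin B$.
Let $m_s$ spread the mass $s$ uniformly over $B$ and the mass $1-s$ uniformly over $S \setminus B$.
As $s \to 0$, the left-hand side of \eqref{cuts} at $m = m_s$ converges.
On the right-hand side there are three kinds of terms.
If $B' \not\subset B$, then $m_s(B')$ tends to a point of $(0,1)$, because $x' \notin B'$; such a term converges by Step 2.
If $B'$ is a proper subset of $B$, then $m_s(B') \to 0$, and the term converges by the induction hypothesis.
The only remaining term is $c_B(s)$, which must therefore converge as well.
\end{proof}

To pass to a general state space we use an elementary device.

\begin{lemma} \label{lem:series}
Let $\mathcal T$ be a family of bounded functions on a set, closed under multiplication by real numbers.
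Every uniform limit of finite sums of members of $\mathcal T$ is the sum of a uniformly convergent series of members of $\mathcal T$.
\end{lemma}

\begin{proof}
Let $u_k \to u$ uniformly, where each $u_k$ is a finite sum and $u_0 = 0$.
Write $u_k - u_{k-1} = r_1 + \cdots + r_q$ with $r_j \in \mathcal T$, and choose an integer $M \geq 1$ with $M \geq k\sum_j \sup|r_j|$.
The $k$th block of the series consists of the list $r_1/M,\ldots,r_q/M$, repeated $M$ times.
A partial sum that ends in this block is within $1/k$ of a convex combination of $u_{k-1}$ and $u_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a point $z_0 \in \Omega$.
We first prove the last assertion.
Suppose $f$ has a potential $F$, and take $P(\mathbf x) = NF(m^N_{\mathbf x})$.
Let $\mathbf x$ and $\mathbf x'$ differ only in the $i$th component, and set $m_s = (1-s)m^N_{\mathbf x} + sm^N_{\mathbf x'}$.
By \eqref{potential},
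\[
P(\mathbf x') - P(\mathbf x) = \int_0^1\big(f(m_s,x_i') - f(m_s,x_i)\big)\dd s.
\]
Since $\|m_s - m^N_{\mathbf x}\| \leq 2s/N$ and $\|m_s - m^N_{\mathbf x'}\| \leq 2(1-s)/N$, we get $\alpha_N \leq 2K/N$.

Conversely, suppose $\liminf\alpha_N = 0$.
Lemma \ref{lem:lattice} shows that on every finite set $S$ we have $\partial_jp_i = \partial_ip_j$ in the sense of distributions.
The field $p$ is continuous on $\Sigma_n$, so it is a gradient there, and the restriction of $f$ to $S$ has a potential.
Define $F$ on $\PP(\Omega)$ by setting $F(\delta_{z_0}) = 0$ and using \eqref{potential} with $m = \delta_{z_0}$.
Then \eqref{potential} holds for all finitely supported $m$ and $m'$.
Both sides are continuous in $(m,m')$, so it holds in general.

To see that (1) implies (2), we use Rosenthal's argument.
The costs $\one_A(x_i)c(m^N_{\mathbf x}(A))$ have the exact potential $\sum_{k=1}^{n_A}c(k/N)$, where $n_A$ is the number of players in $A$.
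The common cost $\kappa(m^N_{\mathbf x})$ is its own potential.
Thus every partial sum of \eqref{congestion} defines a potential game.
Now, whenever a game has an exact potential, one is given by the formula
\begin{equation} \label{explicit P}
P(\mathbf x) = \sum_{i=1}^N\Big(J_i(x_1,\ldots,x_i,z_0,\ldots,z_0) - J_i(x_1,\ldots,x_{i-1},z_0,\ldots,z_0)\Big).
\end{equation}
This formula passes to pointwise limits, so it gives an exact potential for the $N$-player game of $f$.
Note that this potential is continuous.

That (2) implies (3) is immediate.
If (3) holds, then $f$ has a potential, as we have just seen, and the first integral in \eqref{expansion} vanishes.
Multiply \eqref{expansion} by $N$, and let $N \to \infty$ along a sequence on which $N\alpha_N \to 0$.
We obtain $\partial_j^2p_i = \partial_i^2p_j$, which is \eqref{triangle coords}.
Hence (3) implies (4).

Finally, assume (4).
For each $k$, choose a finite set $S_k \ni z_0$ and a Borel map $\pi_k:\Omega \to S_k$ that moves no point farther than $1/k$.
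Define
\[
u_k(m,x) = f\big(\pi_k\sharp m,\pi_k(x)\big) - f\big(\pi_k\sharp m,z_0\big),
\]
where $\pi_k \sharp m$ is the push-forward of $m$.
By Proposition \ref{pr:finite}, $u_k$ is a finite sum of terms $\one_A(x)c(m(A))$, in which $A$ is the preimage under $\pi_k$ of a subset of $S_k$.
Since $W_1(\pi_k\sharp m,m) \leq 1/k$ and $f$ is uniformly continuous, $u_k$ converges uniformly to $f(m,x) - f(m,z_0)$.
Lemma \ref{lem:series} gives (1) with $\kappa(m) = f(m,z_0)$.
When $\Omega$ is finite, the number of resources is read off from Proposition \ref{pr:finite}.
\end{proof}

\begin{remark}
It is also common to let player $i$ pay $f(m^{N,i}_{\mathbf x},x_i)$, where $m^{N,i}_{\mathbf x}$ is the empirical measure of the other players.
Theorem \ref{thm:main} holds for this convention, with $6K/N$ in place of $2K/N$.
Indeed, the two costs differ by at most $2K/N$.
Rosenthal's potential becomes $\sum_{k=0}^{n_A-1}c(k/(N-1))$, and $\kappa$ no longer affects any deviation.
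In Lemma \ref{lem:lattice} one takes $h = 1/(N-1)$, and \eqref{almost gradient} holds with a forward difference of $P$ in place of the backward difference of $Q$.
This only changes the sign of the second term in \eqref{expansion}.
\end{remark}

\begin{remark}
The obstruction is not caused by atoms.
Suppose $\Omega = \T^d$ and that \eqref{congestion} holds, with uniform convergence, only for measures with a bounded density.
Almost every point is a Lebesgue point of all the functions $\one_{A_e}$.
Given a finite set $S$ of such points, spread each atom of $m \in \PP(S)$ uniformly over a small ball, and let the radius tend to zero.
This gives \eqref{congestion} on $\PP(S) \times S$.
Hence \eqref{explicit P} is an exact potential on a dense set of states, and by continuity on all of $\T^d$.
\end{remark}

\subsection{Which couplings satisfy the triangle identity?} \label{sec:examples}

Symmetric pair interactions, $f(m,x) = \int k(x,x')\dd m(x')$ with $k$ continuous and symmetric, have quadratic potentials.
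They are therefore congestion couplings.

Next, let $F(m) = \Phi(\int\phi\dd m)$ with $\phi$ continuous and $\Phi \in C^3(\R)$.
The left-hand side of \eqref{triangle} is
\[
\Phi'''\Big(\int\phi\dd m\Big)\big(\phi(x) - \phi(x')\big)\big(\phi(x') - \phi(x'')\big)\big(\phi(x'') - \phi(x)\big).
\]
If $\phi$ takes at least three values, we have a congestion coupling only when $\Phi$ is a polynomial of degree at most two on $[\min\phi,\max\phi]$.
For instance, on a ball the potential $F(m) = \exp(\int x_1\dd m)$ is both convex and displacement convex, yet it does not come from a congestion game.

The mollified model from the introduction looks like a congestion game, but it seldom is one in Rosenthal's sense.
The next result applies, for example, to the periodized Gaussian kernel.

\begin{proposition} \label{pr:mollified}
Let $\xi:\T^d \to \R$ be continuous and even, with no vanishing Fourier coefficient, and let $c \in C^3(\R)$.
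Then $f(m,\cdot) = \xi * c(\xi * m)$ is a congestion coupling if and only if $c$ is a polynomial of degree at most two on the range of $\xi$.
\end{proposition}

\begin{proof}
Assumption \ref{as:lip} holds, and the potential is $\int C(\xi * m(w))\dd w$ with $C' = c$.
Write $\xi_x(w) = \xi(w - x)$ and
\[
\Pi = (\xi_x - \xi_{x'})(\xi_{x'} - \xi_{x''})(\xi_{x''} - \xi_x).
\]
By continuity in $m$, the triangle identity is equivalent to
\begin{equation} \label{mollified}
\int_{\T^d}c''\big(\xi * m(w)\big)\,\Pi(w)\dd w = 0 \qquad \forall m,x,x',x''.
\end{equation}
The function $\Pi$ is the cyclic sum of $\xi_x\xi_{x'}^2 - \xi_x^2\xi_{x'}$.
Each of these differences has integral zero, as we see from the substitution $w \mapsto x + x' - w$.
Thus \eqref{mollified} holds when $c''$ is constant on the range of $\xi$.

Conversely, assume \eqref{mollified} and set $u = c'''(\xi * m)\Pi$.
Differentiating \eqref{mollified} in the direction $\delta_a - m$ shows that $\xi * u(a)$ does not depend on $a$.
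By the hypothesis on the Fourier coefficients, $u$ is constant.
Since $\Pi$ vanishes at a midpoint of $x$ and $x'$, we get $u \equiv 0$.
Now $\xi$ is continuous and not constant, so for any $w$ we can choose the three points so that $\Pi(w) \neq 0$.
Hence $c'''(\xi * m) \equiv 0$ for every $m$, and we conclude by taking $m = \delta_0$.
\end{proof}

When $c(s) = s^2$, Proposition \ref{pr:mollified} produces a system of resources that is not visible in the formula for $f$.

\section{Consequences for differential games} \label{sec:differential}

\subsection{Preliminaries}

In this section $\Omega$ is the torus $\T^d$ or a closed ball in $\R^d$, and $\Gamma$ is the set of absolutely continuous curves in $\Omega$ with square integrable velocity.
We consider the cost \eqref{J} with
\[
L(t,x,v) = \tfrac12|v|^2 + V(t,x),
\]
where $V$ is continuous.
In the $N$-player differential game, player $i$ chooses $\gamma_i \in \Gamma$ with a prescribed starting point and pays $J(\frac1N\sum_j\delta_{\gamma_j},\gamma_i)$.
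A \emph{pure equilibrium} is a profile of curves from which no player can profitably deviate.

For a function $u$ on $\{0,1\}^2$, write
\[
\Delta u = u(1,1) - u(1,0) - u(0,1) + u(0,0).
\]
Let $N \geq 2$.
A \emph{configuration} is a point $q = (a^0,a^1,b^0,b^1,x_3,\ldots,x_N)$ of $\Omega^{N+2}$.
It defines a $2 \times 2$ game in which player $1$ chooses $a^s$, player $2$ chooses $b^{s'}$, and the others stay at $x_3,\ldots,x_N$.
Let $u_1(s,s')$ and $u_2(s,s')$ be the costs that the coupling $f$ assigns to the first two players, and set $\Delta_k^f(q) = \Delta u_k$.
These are continuous functions of $q$.

We will use the four-cycle criterion of Monderer and Shapley \cite[Corollary 2.9]{MS}.
It says that a game with arbitrary strategy sets has an exact potential if and only if $\Delta u_1 = \Delta u_2$ in every $2 \times 2$ game obtained by restricting two players to two strategies each and freezing the others.
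In our symmetric setting, the $N$-player game of $f$ has an exact potential if and only if $\Delta_1^f \equiv \Delta_2^f$.

\subsection{When is the differential game isomorphic to a congestion game?}

One might hope to escape the triangle identity by using resources that depend on the whole trajectory.
To rule this out we adopt a generous definition.
We say that $J$ is \emph{isomorphic to a congestion game} if there are a measure space $(E,\lambda)$, measurable sets $E_1 \subset E_2 \subset \cdots \subset E$, Borel sets $A_e \subset \Gamma$, and functions $c_e$, $\kappa$, $\ell$ such that, for all $\eta$ and $\gamma$,
\begin{equation} \label{iso}
J(\eta,\gamma) = \kappa\big(\eta,\gamma(0)\big) + \ell(\gamma) + \lim_{k \to \infty}\int_{E_k}\one_{A_e}(\gamma)\,c_e\big(\eta(A_e)\big)\dd\lambda(e),
\end{equation}
each integral being absolutely convergent.

\begin{theorem} \label{thm:iso}
Let $d \geq 1$, and let the couplings $f$ and $g$ satisfy Assumption \ref{as:lip}.
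Then $J$ is isomorphic to a congestion game if and only if $f$ and $g$ are congestion couplings.
\end{theorem}

\begin{proof}
Suppose $f$ and $g$ are congestion couplings.
For each time $t$ and each resource $A_e$ of $f$, introduce the resource $\{\gamma : \gamma(t) \in A_e\}$ with cost $c_e$, and equip these with the product of Lebesgue measure and counting measure.
Treat $g$ in the same way at time $T$, with counting measure.
Uniform convergence lets us integrate \eqref{congestion} in time term by term, and we get \eqref{iso} with $\ell(\gamma) = \int_0^TL\dd t$.

Conversely, assume \eqref{iso}.
Let $q(t)$ be a curve of configurations whose components belong to $\Gamma$ and all start from the same point.
It defines a $2 \times 2$ game whose strategies are curves.
In that game, each resource contributes equally to $\Delta u_1$ and $\Delta u_2$, by Rosenthal's potential.
The same is true of $\kappa$, while $\ell$ contributes nothing.
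Therefore
\[
\int_0^T(\Delta_1^f - \Delta_2^f)\big(q(t)\big)\dd t + (\Delta_1^g - \Delta_2^g)\big(q(T)\big) = 0.
\]
Fix a configuration $\bar q$.
Let $q(t)$ reach $\bar q$ in time $\tau$, stay there until $T - \tau$, and then return to $q(0)$.
The terminal term vanishes, and letting $\tau \to 0$ gives $\Delta_1^f(\bar q) = \Delta_2^f(\bar q)$.
The integral thus vanishes for every curve, and by ending at $\bar q$ we get $\Delta_1^g(\bar q) = \Delta_2^g(\bar q)$.
The four-cycle criterion and Theorem \ref{thm:main} complete the proof.
\end{proof}

\subsection{Only congestion games always have pure equilibria}

\begin{theorem} \label{thm:pure}
Let $T > 0$, and let $f$ and $g$ be couplings satisfying Assumption \ref{as:lip}.
\begin{enumerate}
\item If $f$ and $g$ are congestion couplings, then the $N$-player differential game has a pure equilibrium for every $N$, every continuous $V$, and all starting points.
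\item If $d \geq 2$ and $f$ is not a congestion coupling, then for every sufficiently large $N$ there are a smooth $V$ and starting points for which it has no pure equilibrium.
\end{enumerate}
\end{theorem}

The second part may be surprising when $f$ has a potential.
For smooth $f$, the numbers $\Delta_1^f$ and $\Delta_2^f$ are then of order $1/N$, while their difference is only of order $1/N^2$, so one expects the common part to dominate.
We cancel the common part by making the two players exchange roles halfway through the game.
Related cancellations are used for finite games in \cite{HK,GMW}.

\begin{proof}
(1) Let $P_f$ and $P_g$ be the continuous exact potentials given by \eqref{explicit P}.
Writing $\boldsymbol\gamma = (\gamma_1,\ldots,\gamma_N)$, the functional
\[
\sum_{i=1}^N\int_0^TL(t,\gamma_i,\dot\gamma_i)\dd t + \int_0^TP_f\big(\boldsymbol\gamma(t)\big)\dd t + P_g\big(\boldsymbol\gamma(T)\big)
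\]
is an exact potential for the differential game.
It has a minimizer by the direct method, and any minimizer is a pure equilibrium.

(2) By Theorem \ref{thm:main}, $\alpha_N > 0$ for all large $N$.
Fix such an $N$.
The four-cycle criterion gives a configuration $\bar q = (a^0,a^1,b^0,b^1,x_3,\ldots,x_N)$ with
\[
\theta := \Delta_1^f(\bar q) - \Delta_2^f(\bar q) \neq 0.
\]
By continuity we may assume that its components are distinct interior points of $\Omega$.
Set $\bar q' = (b^1,b^0,a^0,a^1,x_3,\ldots,x_N)$.
If $u_1,u_2$ are the costs for $\bar q$, then the costs for $\bar q'$ are $u_2(s',1-s)$ and $u_1(s',1-s)$, respectively.
Consequently
\begin{equation} \label{swap}
\Delta_1^f(\bar q') = -\Delta_2^f(\bar q), \qquad \Delta_2^f(\bar q') = -\Delta_1^f(\bar q).
\end{equation}

Since $d \geq 2$, the configurations made of distinct interior points form a connected manifold.
For small $\tau > 0$ we can therefore find a smooth curve of configurations $q(t)$, with components $a^0(t),a^1(t),b^0(t),b^1(t),x_3(t),\ldots,x_N(t)$, such that:
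\begin{itemize}
\item the $N+2$ components are distinct for $0 < t < T$;
\item $q(t) = \bar q$ on $[\tau,T/2-\tau]$ and $q(t) = \bar q'$ on $[T/2+\tau,T-\tau]$;
\item at $t = 0$ and $t = T$ we have $a^0 = a^1$ and $b^0 = b^1$, and no other components coincide.
\end{itemize}
We call these $N+2$ curves \emph{lanes}.
Players $1$ and $2$ start at $a^0(0)$ and $b^0(0)$, and player $j \geq 3$ starts at $x_j(0)$.

Suppose for the moment that everyone must follow a lane.
We obtain a $2 \times 2$ game between the first two players; call its costs $U_1$ and $U_2$.
The Lagrangian does not contribute to $\Delta U_k$.
Neither does $g$, because the final positions are the same in all four profiles.
By \eqref{swap},
\[
\Delta U_1 = \frac{T\theta}{2} + O(\tau), \qquad \Delta U_2 = -\frac{T\theta}{2} + O(\tau),
\]
with errors controlled by $\sup|f|$.
We fix $\tau$ so small that $\Delta U_1$ and $\Delta U_2$ have opposite signs.

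Take $V = V_0$, where $V_0$ is a combination of two smooth bumps that meet only the lanes $a^1$ and $b^1$, respectively.
Their heights shift the costs of these two lanes by arbitrary amounts, so we can arrange that
\[
U_1(1,s') - U_1(0,s') = \big(s' - \tfrac12\big)\Delta U_1, \qquad U_2(s,1) - U_2(s,0) = \big(s - \tfrac12\big)\Delta U_2.
\]
One player then strictly prefers $s = s'$ and the other strictly prefers $s \neq s'$.
This is the game of matching pennies, which has no pure equilibrium.

It remains to confine the players to the lanes by a smooth cost.
Let $\rho(x) = |x|^2$ on the ball and $\rho(x) = \sum_j\sin^2(\pi x_j)$ on the torus.
Denoting the lanes by $q_1,\ldots,q_{N+2}$, set
\[
D(t,x) = \prod_{k=1}^{N+2}\rho\big(x - q_k(t)\big), \qquad V_M = V_0 + MD.
\]
We claim that $V = V_M$ has the desired property for all large $M$.
Otherwise there are pure equilibria $\boldsymbol\gamma^M$ for a sequence $M \to \infty$.
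Each player could follow a lane, at a cost bounded independently of $M$.
Hence the kinetic energies are bounded and $\int_0^TD(t,\gamma_i^M(t))\dd t = O(1/M)$.
Along a subsequence, $\boldsymbol\gamma^M$ converges uniformly, with weak convergence of velocities, to a profile $\boldsymbol\gamma$ satisfying $D(t,\gamma_i(t)) = 0$ for all $t$ and $i$.
The lanes are disjoint on $(0,T)$, so each $\gamma_i$ coincides with one of them, necessarily one that begins at the starting point of player $i$.

Let $J_i^M$ be the cost of player $i$ when $V = V_M$, and let $\zeta$ be any lane available to that player.
Using lower semicontinuity of the kinetic energy, the inequality $D \geq 0$, and the fact that $D$ vanishes along $\zeta$, we get
\[
J_i^0(\boldsymbol\gamma) \leq \liminf_{M\to\infty} J_i^M(\boldsymbol\gamma^M) \leq \lim_{M\to\infty} J_i^0(\zeta,\boldsymbol\gamma^M_{-i}) = J_i^0(\zeta,\boldsymbol\gamma_{-i}).
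\]
Thus $\boldsymbol\gamma$ is a pure equilibrium of the $2 \times 2$ game, which is a contradiction.
\end{proof}

\begin{remark}
The condition $d \geq 2$ cannot be dropped.
On $\Omega = [0,1]$, take $g = 0$ and $f(m,x) = -x\exp(\int x'\dd m(x'))$, which is not a congestion coupling by Section \ref{sec:examples}.
Here $\partial_{x_i}\partial_{x_j}f(m^N_{\mathbf x},x_i) < 0$ for $j \neq i$, and the argument of Topkis \cite{Topkis} applies for every $V$.
Indeed, the best responses of a player form a compact set that is closed under pointwise minima, and its least element is nondecreasing in the curves of the other players.
Iterating least best responses, starting from curves identically equal to $0$, gives a nondecreasing sequence with bounded kinetic energy.
Its limit is a pure equilibrium.
\end{remark}

\section{Remarks on weighted congestion games} \label{sec:weighted}

The proof of Proposition \ref{pr:simple} rests on the fact that a resource is either used or not.
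We now drop this restriction.
A coupling on a compact metric space $\Omega$ will be called a \emph{weighted congestion coupling} if
\begin{equation} \label{weighted}
f(m,x) = \kappa(m) + \sum_{e=1}^\infty\xi_e(x)\,c_e\Big(\int\xi_e\dd m\Big)
\end{equation}
for continuous functions $\xi_e:\Omega \to [0,1]$ and $c_e:[0,1] \to \R$, with uniform convergence.

\subsection{Every potential game is a weighted congestion game}

The following result is a variant of the density of ridge functions \cite{LP,Stinchcombe}.

\begin{theorem} \label{thm:weighted}
A coupling has a potential if and only if it is a weighted congestion coupling.
\end{theorem}

\begin{proof}
Each term of \eqref{weighted} has the potential $C_e(\int\xi_e\dd m)$, where $C_e' = c_e$ and $C_e(\int \xi_e \dd m^0) = 0$ for a fixed measure $m^0$.
By \eqref{potential} and uniform convergence, the sum of these potentials converges to a potential of $f$.

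Conversely, let $f$ have a potential $F$.
Fix $z_0 \in \Omega$ and $\varepsilon > 0$.
Choose points $z_1,\ldots,z_n$ and a continuous partition of unity $\psi_0,\ldots,\psi_n$ such that $\psi_i$ is supported in a small ball around $z_i$.
Set $y(m) = (\int\psi_i\dd m)_{1 \leq i \leq n}$.
If the balls are small enough, uniform continuity of $f$ gives
\[
\Big|f(m,x) - f(m,z_0) - \sum_{i=1}^n\psi_i(x)\,\partial_iF_S\big(y(m)\big)\Big| \leq \varepsilon \qquad \forall m,x,
\]
where $S = \{z_0,\ldots,z_n\}$.
At the cost of another $\varepsilon$, we may replace $F_S$ by a polynomial, since polynomials are dense in $C^1(\Sigma_n)$.
By polarization, a polynomial is a finite sum of functions $C(\theta\cdot y)$ with $\theta \in [0,1]^n$ and $C$ a polynomial in one variable.
Such a function contributes $\xi(x)C'(\int\xi\dd m)$, where $\xi = \sum_{i=1}^n\theta_i\psi_i$ takes values in $[0,1]$.
We conclude by Lemma \ref{lem:series}.
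\end{proof}

\subsection{The total cost may have to be infinite}

The series provided by Lemma \ref{lem:series} may involve a great deal of cancellation.
This cannot be avoided.
We say that $f$ has a \emph{representation of finite total cost} if
\begin{equation} \label{finite cost}
f(m,x) = \kappa(m) + \int_E\xi_e(x)\,c_e\Big(\int\xi_e\dd m\Big)\dd\lambda(e), \qquad \int_E\xi_e(x)\sup|c_e|\dd\lambda(e) < \infty,
\end{equation}
for all $m$ and $x$.
Here $(E,\lambda)$ is a $\sigma$-finite measure space, and $\xi_e(x) \in [0,1]$ and $c_e(s)$ are jointly measurable.
The mollified model is of this form when its kernel is bounded and nonnegative.

\begin{theorem} \label{thm:nonrep}
Let $\Omega$ be a torus or a closed ball.
There is a potential coupling that has linear derivatives of all orders, all smooth in the space variables, and has no representation of finite total cost.
\end{theorem}

Absolutely convergent superpositions of ridge functions are familiar from the work of Barron \cite{Barron}, where the smoothness needed to guarantee them grows with the dimension.
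The proof exploits the fact that $\PP(\Omega)$ contains simplices of every dimension.

\begin{proof}
Choose distinct points $z_0$, $z_1$, and $z_{n,j}$ for $2 \leq j \leq n < \infty$, together with smooth functions $\phi_1$ and $\phi_{n,j}$ with values in $[0,1]$.
We require that these functions have disjoint supports avoiding $z_0$, and that $\phi_1(z_1) = \phi_{n,j}(z_{n,j}) = 1$.
For $n \geq 2$, let $\chi_n \geq 0$ be smooth, not identically zero, and compactly supported in the interior of $\Sigma_n$.
Define
\[
H_n(y) = \omega_n^{-n/4}\chi_n(y)\sin(\omega_n|y|^2), \qquad
F(m) = \sum_{n \geq 2}H_n\Big(\int\phi_1\dd m,\int\phi_{n,2}\dd m,\ldots,\int\phi_{n,n}\dd m\Big),
\]
where the frequencies $\omega_n \geq 1$ are to be chosen.

The linear derivatives of order at most $k$ of the $n$th term have $C^k$ norm at most $C(n,k)\,\omega_n^{k - n/4}$.
We take $\omega_n$ so large that this is at most $2^{-n}$ for every $k < n/4$.
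Then the series can be differentiated term by term to any order, and the linear derivative $f$ of $F$ has the stated regularity.
On the set $S_n = \{z_0,z_1,z_{n,2},\ldots,z_{n,n}\}$, only the $n$th term contributes.
In the coordinates of Section \ref{sec:prelim}, we thus have
\[
f(m_y,z_1) - f(m_y,z_0) = \partial_1H_n(y).
\]

Suppose \eqref{finite cost} holds, and set $B = \int_E(\xi_e(z_0) + \xi_e(z_1))\sup|c_e|\dd\lambda(e)$.
Then $\partial_1H_n = \int_Er_e\dd\lambda(e)$ on $\Sigma_n$, where each $r_e$ is a function of a single linear form in $y$, and $\int_E\sup|r_e|\dd\lambda \leq B$.
We test this identity against $\chi_n(y)\cos(\omega_n|y|^2)$.

Let $r$ be bounded and depend only on $s = \theta\cdot y$, with $|\theta| = 1$.
Write $y = s\theta + w$ with $w \perp \theta$, so that $|y|^2 = s^2 + |w|^2$.
The Fresnel formula gives
\[
\Big|\int_{\R^{n-1}}\psi(w)e^{i\omega|w|^2}\dd w\Big| \leq C_n\,\omega^{-(n-1)/2}\|\hat\psi\|_{L^1},
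\]
and $\|\hat\psi\|_{L^1}$ is uniformly bounded when $\psi$ ranges over the restrictions of $\chi_n$ to hyperplanes.
Integrating first in $w$ and then in $s$, we obtain
\[
\Big|\int r(y)\chi_n(y)\cos(\omega_n|y|^2)\dd y\Big| \leq C_n\,\omega_n^{-(n-1)/2}\sup|r|.
\]
On the other hand, as $\omega_n \to \infty$,
\[
\int\partial_1H_n(y)\,\chi_n(y)\cos(\omega_n|y|^2)\dd y = \omega_n^{1 - n/4}\Big(\int y_1\chi_n(y)^2\dd y + o(1)\Big).
\]
It follows that $B \geq c_n\,\omega_n^{(n+2)/4}$ once $\omega_n$ is large, where $c_n > 0$ and the threshold depend only on $n$ and $\chi_n$.
We may therefore choose the frequencies, independently of the representation, so that $B \geq n$ for every $n$.
This contradicts \eqref{finite cost}.
\end{proof}

\section{Conclusion}

We have found that the theorem of Monderer and Shapley splits in two when the number of players becomes infinite.
For continuous couplings on a compact state space, having a potential is equivalent to being a weighted congestion game, if series are allowed to converge conditionally.
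For couplings that are also Lipschitz in total variation, having a potential for every finite population is equivalent to being a congestion game in Rosenthal's sense.
The two classes are separated by the triangle identity, which is easy to check in examples.
On a torus or a ball of dimension at least two, the same identity decides whether a running coupling guarantees pure equilibria in the $N$-player games.

Several questions remain.
We have not imposed that the costs $c_e$ be increasing, and it would be interesting to describe the monotone couplings for which this can be arranged.
We have also not determined when the series in Definition \ref{def:congestion} can be made absolutely convergent on an infinite state space.
Finally, the external cost in Theorem \ref{thm:pure} depends on $N$.
Whether a fixed smooth potential mean field game can lack pure $N$-player equilibria for all large $N$ is a question that we leave open.

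\end{document}
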